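\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathsf{b}}
\newcommand{\Eb}{\mathbb{E}_{\mathsf{b}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tauo}{\tau_{\textup{o}}}
\newcommand{\kt}{\kappa_{\textup{t}}}
\newcommand{\kc}{\kappa_{\textup{c}}}
\newcommand{\LL}{\textup{L}}
\newcommand{\UU}{\textup{U}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\bf\Large A Short Validity Proof for the Augmented Percentile Bootstrap via Feasibility of the True Treatment Effect}
\author{Claude}
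\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmented percentile bootstrap of Cui and Li gives confidence bounds for the overlap-weighted treatment effect when unconfoundedness and overlap may both fail. Its existing justification rests on the asymptotic normality and bootstrap consistency of an infeasible Z-estimator, which are obtained from empirical process theory. In this paper, we prove the coverage theorem without that estimator. We show that, with probability tending to one, the true effect is itself a feasible value of the bootstrapped optimization. The proof applies one elementary lemma on logistic regression twice, and it uses no central limit theorem. It needs second rather than fourth moments, and it lowers the bound on the asymptotic noncoverage from $2\alpha+\zeta$ to $\zeta$. We also give a direct proof of Cui and Li's general theorem for over-identified estimating equations.
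\end{abstract}

\noindent{\bf Keywords}: sensitivity analysis; overlap weights; covariate balance; logistic regression; over-identification

\section{Introduction}

A sensitivity analysis for an observational study reports the range of treatment effects that a given amount of unmeasured confounding can produce. Under the marginal sensitivity model of \citet{tan2006}, the endpoints of this range are estimated by optimizing a weighting estimator over the unknown propensity scores. \citet{zhao2019} showed that percentiles of the bootstrapped optima are valid confidence bounds. Their argument uses the fact that the true confounding is feasible in every resample, so that the optima bracket an ordinary bootstrap statistic. \citet{soriano2023} adapted the method to balancing weights, and \citet{dorn2023} sharpened the bounds by adding balance constraints.

\citet{cui2025} allowed a fraction of the units to be arbitrarily confounded, even with propensity scores of zero or one, and studied the overlap-weighted effect of \citet{li2018} under exact covariate balance. The true propensity scores do not balance a finite sample exactly, so they are generally infeasible. Cui and Li restored feasibility by enlarging the constraint set slightly and perturbing the truth along an auxiliary parameter. Their validity result has a general form, which takes bootstrap consistency of the augmented Z-estimator as a hypothesis (their Theorems 1 and 2), and a form for the treatment effect (their Theorem 4 and Corollary 1). Most of the work lies in passing from the first to the second. That step, their Theorem 3, uses seven lemmas, including a bootstrap theorem for Z-estimators, Glivenko--Cantelli and Donsker properties, local uniqueness of a root, and invertibility of a block Jacobian. We know of no other proof.

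In this paper, we prove both forms in full and independently of each other. The main simplification is for the treatment effect $\tauo$. A perturbation that serves only in a proof may depend on the outcomes and on $\tauo$. We therefore choose it to balance the variable $Y-\tauo Z$ along with the covariates. The perturbed estimate then equals $\tauo$ exactly, and there is no sampling distribution left to approximate. For the general form, we keep Cui and Li's perturbation, and replace their comparison of shifted quantiles by one inequality between bootstrap probabilities.

Our argument borrows from several sources. Perturbing the truth into the enlarged set is the idea of \citet{cui2025}. The exact balance produced by logistic overlap weights is from \citet[Theorem 3]{li2018}. The moment condition for $Y-\tauo Z$ is that of g-estimation \citep{robins1992}, and logistic regression with an offset is a standard way to solve prescribed equations in targeted maximum likelihood \citep{vdl2006}. Our lemma on logistic regression is a variant of \citet[Proposition 2]{bach2010}; see also \citet{hjort1993}. We apply it much as \citet{owen1990} bounds the empirical likelihood multiplier. Finally, it is familiar in set estimation that a slack exceeding the sampling error captures the truth with probability tending to one \citep{cht2007}. None of these results is assumed below. The proofs, given in the supplementary material, use only textbook probability.

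\section{Framework and notation}

\subsection{Sampling and resampling}

We have $n$ i.i.d.\ units, each carrying observed variables $O_i$ and unobserved variables $W_i^\star$. Write $W^\star_{1:n}=(W_1^\star,\ldots,W_n^\star)$. A resample is described by counts $(k_1,\ldots,k_n)\sim\text{Multinomial}(n;n^{-1},\ldots,n^{-1})$, drawn independently of the sample. Let $\Eb f=n^{-1}\sum_i k_if_i$ denote a resampled average. The symbols $\Pr$, $O_\Pr$ and $o_\Pr$ refer to the joint law of the sample and the counts, and $\Pr_*$ is the conditional law given the whole sample. By Markov's inequality, $\Pr(A_n)\to0$ implies $\Pr_*(A_n)=o_\Pr(1)$.

Bootstrap quantiles are $Q_u(T)=\inf\{t:\Pr_*(T\le t)\ge u\}$. For $\alpha\in(0,1)$, this definition gives
\begin{equation}\label{eq:quantile}
Q_{1-\alpha}(T)<t\ \Rightarrow\ \Pr_*(T<t)\ge1-\alpha,
\qquad
Q_{\alpha}(T)>t\ \Rightarrow\ \Pr_*(T>t)\ge1-\alpha .
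\end{equation}
We set $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Let $\sigma=\logit^{-1}$ and $\sigma'=\sigma(1-\sigma)$, both extended continuously to $[-\infty,\infty]$.

\subsection{Treatment effect and sensitivity model}\label{sec:model}

In the causal problem, $O=(X,Z,Y)$ consists of covariates, a binary treatment and an outcome. Treatment is independent of the potential outcomes given $X$ and an unmeasured confounder $U$. Let $e=\Pr(Z=1\mid X,U)\in[0,1]$ and $h=e(1-e)$. Conditioning on $(X,U)$ gives $\E\{Z(1-e)\}=\E\{(1-Z)e\}=\E h$, and shows that the overlap-weighted effect satisfies
\begin{equation}\label{eq:tau}
\tauo\equiv\frac{\E[h\{Y(1)-Y(0)\}]}{\E h}=\frac{\E\{(Z-e)Y\}}{\E\{(Z-e)Z\}} .
\end{equation}

Fix two vectors of transformed covariates, $s=s(X)$ for a working logistic model and $g=g(X)$ for balancing. The working model may be misspecified. Its parameter $\beta_0$ maximizes the expected log-likelihood, so that
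\begin{equation}\label{eq:score}
\E[\{Z-\sigma(\beta_0^\top s)\}s]=0 .
\end{equation}
The unobserved variable is $W^\star=\logit(e)-\beta_0^\top s$, which is infinite where overlap fails. The sensitivity model of \citet[Assumption 5]{cui2025} limits how often it is large.

\begin{assumption}\label{asmp:model}
For given $\Lambda_z\ge1$ and $\delta_z\in[0,1]$, $\Pr(|W^\star|>\log\Lambda_z\mid Z=z)\le\delta_z$ for $z=0,1$.
\end{assumption}

\section{Confidence bounds under over-identified estimating equations}

In this section only, $O$ is arbitrary, $W^\star$ is a Euclidean vector, and $\theta_0$ solves $\E\{p_\theta(O,W^\star)\}=0$, a system with more equations than parameters. The target is a scalar $H(\theta_0)$. Let $\cW_n$ be a set of candidates for $W^\star_{1:n}$, which may depend on the sample. Let $\cW_n^\varepsilon$ consist of all points obtained from a member of $\cW_n$ by moving each $W_i$ a distance of at most $\varepsilon$. The augmented percentile bootstrap uses the quantiles of
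\begin{equation}\label{eq:general}
\hat\theta_{H,\bs}=\sup\Big\{H(\theta):\ \sum_{i=1}^nk_ip_\theta(O_i,W_i)=0\ \text{ for some }W_{1:n}\in\cW_n^\varepsilon\Big\}.
\end{equation}

The hypothesis below is Assumption 4 of \citet{cui2025}, with a second moment in place of their moment of order $2+\nu$.

\begin{assumption}\label{asmp:boot}
Each unit carries a matrix $R_i$, with $\E\|R\|^2<\infty$, such that the root $(\hat\theta,\hat\rho)$ of $\sum_ip_\theta(O_i,W_i^\star+R_i\rho)=0$ and the root $(\hat\theta_\bs,\hat\rho_\bs)$ of $\sum_ik_ip_\theta(O_i,W_i^\star+R_i\rho)=0$ behave as follows. The law of $\sqrt n(\hat\theta-\theta_0,\hat\rho)$ converges weakly to $\mathcal N(0,\Sigma)$, and the $\Pr_*$-law of $\sqrt n(\hat\theta_\bs-\hat\theta,\hat\rho_\bs-\hat\rho)$ converges weakly in probability to the same limit.
\end{assumption}

\begin{theorem}[\citealp{cui2025}, Theorems 1 and 2]\label{thm:general}
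Suppose that Assumption \ref{asmp:boot} holds and that $H$ has a derivative $\dot H$ at $\theta_0$ with $v^2\equiv\dot H\Sigma_{\theta\theta}\dot H^\top>0$, where $\Sigma_{\theta\theta}$ is the block of $\Sigma$ for $\theta$. For every $\varepsilon>0$ and $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}\Pr\{H(\theta_0)>Q_{1-\alpha}(\hat\theta_{H,\bs}),\ W^\star_{1:n}\in\cW_n\}\le\alpha .
\]
Hence the asymptotic noncoverage is at most $\alpha+\zeta$ if $\limsup_n\Pr(W^\star_{1:n}\notin\cW_n)\le\zeta$, and at most $\alpha$ if $\cW_n=\cW_0\times\cdots\times\cW_0$ with $W^\star\in\cW_0$ almost surely.
\end{theorem}

\begin{remark}
The bound $\alpha$ is attained. If $p_\theta(O,W)=(O-\theta,W)$, $W^\star=0$, $R=1$ and $H(\theta)=\theta$, the procedure is the usual percentile bootstrap for a mean. In this example $W$ has no influence on the target. In the causal problem it does, and the next section takes advantage of this.
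\end{remark}

\section{Confidence intervals for the treatment effect}\label{sec:ci}

\subsection{Procedure and regularity conditions}

We return to the setting of Section \ref{sec:model}. For $\theta=(\tau,\beta,\kt,\kc)$, the estimating function of \citet{cui2025} is
\begin{equation}\label{eq:p}
p_\theta(O,W)=
\begin{pmatrix}
\{Z-\sigma(\beta^\top s)\}s\\
Z(1-q)-\kt\\
(1-Z)q-\kc\\
\{Z(1-q)/\kt-(1-Z)q/\kc\}Y-\tau\\
\{Z(1-q)/\kt-(1-Z)q/\kc\}g
\end{pmatrix},
\qquad q=\sigma(\beta^\top s+W),
\end{equation}
and the true parameter is $\theta_0=(\tauo,\beta_0,\E h,\E h)$. Let $n_z$ be the number of units with $Z_i=z$. For $\Lambda=(\Lambda_1,\Lambda_0)$ and $\delta=(\delta_1,\delta_0)$, define
\[
\cW_n(\Lambda,\delta)=\big\{W_{1:n}\in[-\infty,\infty]^n:\ \#\{i:Z_i=z,\ |W_i|>\log\Lambda_z\}\le n_z\delta_z\ \text{ for }z=0,1\big\}.
\]
Let $\mathcal T_\bs(\Lambda,\delta)$ be the set of values of $\tau$ over all solutions of $\sum_ik_ip_\theta(O_i,W_i)=0$ with $W_{1:n}\in\cW_n(\Lambda,\delta)$. The confidence bounds are
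\[
\LL_\alpha(\Lambda,\delta)=Q_\alpha\{\inf\mathcal T_\bs(\Lambda,\delta)\},
\qquad
\UU_\alpha(\Lambda,\delta)=Q_{1-\alpha}\{\sup\mathcal T_\bs(\Lambda,\delta)\}.
\]

\begin{condition}\label{cond}
(i) $Y$, $s$ and $g$ have finite second moments; (ii) $\E\{\sigma'(\beta_0^\top s)ss^\top\}$ is positive definite; (iii) $\Pr(0<e<1)>0$.
\end{condition}

This is weaker than Condition 1 of \citet{cui2025}, which also asks for fourth moments, a compact parameter space with $\theta_0$ in its interior, and a nonsingular covariance of $g$ given $0<e<1$.

\subsection{Feasibility of the true effect}

The next proposition contains the whole argument. It says that a uniformly small change in the true confounding solves all the resampled equations with $\tau$ equal to $\tauo$.

\begin{proposition}\label{prop:feasible}
Under Condition \ref{cond}, there are real random variables $t_1,\ldots,t_n$ with $\max_i|t_i|=o_\Pr(1)$, and a random $\tilde\theta=(\tauo,\tilde\beta,\kappa,\kappa)=\theta_0+o_\Pr(1)$, such that with probability tending to one
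\[
\sum_{i=1}^nk_i\,p_{\tilde\theta}(O_i,W_i^\star+t_i)=0 .
\]
\end{proposition}

The construction consists of two logistic regressions of $Z$ in the resample. The first is on $s$, and gives $\tilde\beta$. The second is on $(1,g,Y-\tauo Z)$ with offset $\logit(e)$. Its three groups of score equations say that the two arms have equal total weight, that $g$ is balanced, and that the weighted difference in mean outcomes is $\tauo$. Because $\tilde\theta$ converges to $\theta_0$, the results below also hold if the optimization is confined to a parameter space with $\theta_0$ in its interior.

\subsection{Coverage of the bootstrap interval}

When $\tauo$ is feasible in nearly all resamples, it lies between the bootstrap quantiles.

\begin{theorem}\label{thm:ci}
Suppose that Condition \ref{cond} holds. Fix $\alpha\in(0,1)$ and $\Lambda_z'>\Lambda_z\ge1$ for $z=0,1$, and let $\delta_n\in[0,1]^2$ be any function of the sample. Then
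\[
\lim_{n\to\infty}\Pr\big\{\tauo\notin[\LL_\alpha(\Lambda',\delta_n),\UU_\alpha(\Lambda',\delta_n)],\ W^\star_{1:n}\in\cW_n(\Lambda,\delta_n)\big\}=0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose further that Assumption \ref{asmp:model} holds, and take $n_z\delta_{n,z}$ to be the $\sqrt{1-\zeta}$ quantile of $\text{Binomial}(n_z,\delta_z)$ for $z=0,1$. Then
\[
\limsup_{n\to\infty}\Pr\big\{\tauo\notin[\LL_\alpha(\Lambda',\delta_n),\UU_\alpha(\Lambda',\delta_n)]\big\}\le\zeta .
\]
\end{corollary}

These statements contain Theorem 4 and Corollary 1 of \citet{cui2025}. There, the first probability is bounded by $\alpha$ on each side and $2\alpha$ in total, and the second by $\alpha+\zeta$ on each side and $2\alpha+\zeta$ in total.

\section{Extensions and discussion}\label{sec:disc}

First, the enlargement may shrink with $n$. The proof of Theorem \ref{thm:general} applies unchanged to any $\varepsilon_n$ with $\max_i\|R_i\|=o_\Pr(\sqrt n\,\varepsilon_n)$, which covers the rates noted by \citet{cui2025}. For the treatment effect, Theorem \ref{thm:ci} and Corollary \ref{cor} hold whenever $\sqrt n\log(\Lambda_z'/\Lambda_z)\to\infty$ for $z=0,1$, even with unbounded covariates and outcomes. Section \ref{sec:shrink} gives the short modification.

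Second, the shifts in Proposition \ref{prop:feasible} do not depend on $(\Lambda,\delta)$. For a fixed enlargement factor, a single event of probability tending to one therefore gives coverage for every $(\Lambda,\delta)$ with $W^\star_{1:n}\in\cW_n(\Lambda,\delta)$.

Our argument bypasses the asymptotic normality of the infeasible estimator, which is Theorem 3 of \citet{cui2025}, and does not reprove it. It also shows that the enlargement of $\Lambda$ is by itself enough for asymptotic coverage, whatever the value of $\alpha$. This is not a reason to omit the bootstrap in practice, where $\Lambda'$ is usually set equal to $\Lambda$. Neither their theorem nor ours covers that choice.

\newpage
\begin{center}\bf\LARGE Supplementary Material\end{center}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
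\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs of the results}

We first record three standard bounds. They apply to vectors and matrices entry by entry.

\begin{lemma}\label{lem:basic}
Let $f$ be a real variable attached to each unit.
\begin{enumerate}
\item[(i)] If $\E f^2<\infty$, then $\Eb f=\E f+O_\Pr(n^{-1/2})$.
\item[(ii)] If $\E|f|<\infty$, then $\Eb f=\E f+o_\Pr(1)$.
\item[(iii)] If $\E f^2<\infty$, then $\max_{i\le n}|f_i|=o_\Pr(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:basic}]
For (i), $\E(\Eb f-\E f)^2=\E(k_1^2)\operatorname{Var}(f)/n\le2\operatorname{Var}(f)/n$. For (ii), apply (i) to $f\mathbf 1(|f|\le M)$. The resampled average of the remainder has mean absolute value at most $\E\{|f|\mathbf 1(|f|>M)\}$, which vanishes as $M\to\infty$. For (iii), $n\Pr(|f|>c\sqrt n)\le c^{-2}\E\{f^2\mathbf 1(|f|>c\sqrt n)\}\to0$ for each $c>0$.
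\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
Let $B_n=\{\max_i\|R_i\hat\rho_\bs\|>\varepsilon\}$, and suppose that $W^\star_{1:n}\in\cW_n$. Outside $B_n$, the choice $\theta=\hat\theta_\bs$ and $W_i=W_i^\star+R_i\hat\rho_\bs$ is feasible in \eqref{eq:general}, so $\hat\theta_{H,\bs}\ge H(\hat\theta_\bs)$. By \eqref{eq:quantile}, the event in the theorem therefore implies
\[
1-\alpha\ \le\ \Pr_*\{H(\hat\theta_\bs)<H(\theta_0)\}+\Pr_*(B_n)\ \equiv\ \pi_n .
\]
It is enough to show that $\pi_n$ converges in law to the uniform distribution on $[0,1]$.

Averaging the conditional limit in Assumption \ref{asmp:boot} over the sample shows that $\hat\theta_\bs-\theta_0$ and $\hat\rho_\bs$ are $O_\Pr(n^{-1/2})$. Lemma \ref{lem:basic}(iii) then gives $\Pr(B_n)\to0$, so $\Pr_*(B_n)=o_\Pr(1)$. By differentiability, $\sqrt n\{H(\hat\theta_\bs)-H(\theta_0)\}/v=T_n+T_\bs$, where
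\[
T_n=\sqrt n\,\dot H(\hat\theta-\theta_0)/v,
\qquad
T_\bs=\sqrt n\,\dot H(\hat\theta_\bs-\hat\theta)/v+o_\Pr(1).
\]
By Assumption \ref{asmp:boot}, $\Pr_*(T_\bs<x)$ converges in probability to the standard normal distribution function $\Phi(x)$. The convergence is uniform in $x$, because the functions are monotone and $\Phi$ is a continuous distribution function. Hence $\pi_n=\Phi(-T_n)+o_\Pr(1)$, which is asymptotically uniform since $T_n$ is asymptotically standard normal. The last sentence of the theorem follows by the union bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:feasible}}

Both logistic regressions are handled by the following lemma.

\begin{lemma}\label{lem:logistic}
\begin{enumerate}
\item[(i)] For weights $w_i\ge0$, offsets $m_i\in[-\infty,\infty]$ and vectors $V_i$, let
\[
F(\lambda)=\sum_iw_i\{Z_i-\sigma(m_i+\lambda^\top V_i)\}V_i,
\qquad
A=\sum_iw_i\sigma'(m_i)V_iV_i^\top .
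\]
Suppose that $A$ has smallest eigenvalue $a>0$ and that $r=3\|F(0)\|/a$ satisfies $r\max_i\|V_i\|\le1$. Then $F$ has a zero with $\|\lambda\|\le r$.
\item[(ii)] Suppose that the $(Z_i,m_i,V_i)$ are i.i.d., $\E\|V\|^2<\infty$, $\E[\{Z-\sigma(m)\}V]=0$, and $\E\{\sigma'(m)VV^\top\}$ is positive definite. Then there is $\lambda=O_\Pr(n^{-1/2})$, with $\max_i|\lambda^\top V_i|=o_\Pr(1)$, that solves $\Eb[\{Z-\sigma(m+\lambda^\top V)\}V]=0$ with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:logistic}]
For (i), we may assume $r>0$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, we have $\sigma'(m+u)\ge\exp(-1)\sigma'(m)$ for $|u|\le1$. Integrating gives
\[
u\{\sigma(m+u)-\sigma(m)\}\ge\exp(-1)\sigma'(m)u^2\qquad(|u|\le1),
\]
which also holds for infinite $m$, when both sides vanish. On the sphere $\|\lambda\|=r$, taking $u=\lambda^\top V_i$ and summing yields
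\[
\lambda^\top F(\lambda)\le r\|F(0)\|-\exp(-1)\lambda^\top A\lambda\le ar^2\{1/3-\exp(-1)\}<0 .
\]
Now $F$ is the gradient of $\sum_iw_i\int_0^{\lambda^\top V_i}\{Z_i-\sigma(m_i+u)\}\,du$. This function has a negative outward derivative on the sphere, so its maximum over the ball is interior and is a zero of $F$.

For (ii), take $w_i=k_i/n$. By the three parts of Lemma \ref{lem:basic}, $F(0)=O_\Pr(n^{-1/2})$, $a$ converges in probability to a positive constant, and $\max_i\|V_i\|=o_\Pr(\sqrt n)$. Thus $r=O_\Pr(n^{-1/2})$ and $r\max_i\|V_i\|=o_\Pr(1)$, and (i) applies with probability tending to one.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:feasible}]
The sample equations below hold with probability tending to one.

First, we fit the working model. By \eqref{eq:score} and Condition \ref{cond}, Lemma \ref{lem:logistic}(ii) applies with offset $\beta_0^\top s$ and regressor $s$. Call the solution $\gamma$. Then $\tilde\beta=\beta_0+\gamma$ solves the first resampled equation from \eqref{eq:p}.

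Second, we perturb the true propensity scores. Let $D=(1,g^\top,Y-\tauo Z)^\top$. Then $\E\{(Z-e)D\}=0$, by conditioning on $(X,U)$ for the entries $1$ and $g$, and by \eqref{eq:tau} for the last entry. Let $V$ be a maximal subvector of $D$ for which $\E(hVV^\top)$ is positive definite. It is nonempty because $\E h>0$. By maximality, $D=CV$ almost surely on $\{h>0\}$ for a constant matrix $C$. Lemma \ref{lem:logistic}(ii), with offset $\logit(e)$ and regressor $V$, gives $\lambda$ such that
\[
q_i=\sigma\{\logit(e_i)+\lambda^\top V_i\}\quad\text{satisfies}\quad\Eb\{(Z-q)V\}=0 .
\]
On $\{h=0\}$ we have $q=e=Z$ almost surely. Hence $(Z-q)D=C(Z-q)V$ for every unit, and
\begin{equation}\label{eq:balance}
\Eb(Z-q)=0,\qquad\Eb\{(Z-q)g\}=0,\qquad\Eb\{(Z-q)Y\}=\tauo\,\Eb\{Z(1-q)\}.
\end{equation}

Third, we check the remaining equations. Put $t_i=\lambda^\top V_i-\gamma^\top s_i$ and $\kappa=\Eb\{Z(1-q)\}$. Then $\max_i|t_i|=o_\Pr(1)$ and $\sigma(\tilde\beta^\top s_i+W_i^\star+t_i)=q_i$. Since $\max_i|q_i-e_i|=o_\Pr(1)$, Lemma \ref{lem:basic} shows that $\kappa$ converges in probability to $\E h>0$. Because $Z-q=Z(1-q)-(1-Z)q$, the first identity in \eqref{eq:balance} gives $\Eb\{(1-Z)q\}=\kappa$. So the second and third equations from \eqref{eq:p} hold with $\kt=\kc=\kappa$. The fourth and fifth then read $\Eb\{(Z-q)Y\}/\kappa=\tau$ and $\Eb\{(Z-q)g\}/\kappa=0$, and by \eqref{eq:balance} they hold with $\tau=\tauo$.
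\end{proof}

\subsection{Proofs of Theorem \ref{thm:ci} and Corollary \ref{cor}}

\begin{proof}[\bf Proof of Theorem \ref{thm:ci}]
Let $\varepsilon=\min_z\log(\Lambda_z'/\Lambda_z)$. Let $G_n$ be the event that the equation in Proposition \ref{prop:feasible} holds and $\max_i|t_i|\le\varepsilon$, so that $\Pr(G_n)\to1$. Suppose that $W^\star_{1:n}\in\cW_n(\Lambda,\delta_n)$. On $G_n$, the point $(W_i^\star+t_i)_{i\le n}$ lies in $\cW_n(\Lambda',\delta_n)$, and hence $\tauo\in\mathcal T_\bs(\Lambda',\delta_n)$. By \eqref{eq:quantile}, either of $\tauo>\UU_\alpha(\Lambda',\delta_n)$ and $\tauo<\LL_\alpha(\Lambda',\delta_n)$ then forces $\Pr_*(G_n^c)\ge1-\alpha$. This has probability at most $\Pr(G_n^c)/(1-\alpha)$, which tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Given $Z_1,\ldots,Z_n$, the two counts $\#\{i:Z_i=z,\ |W_i^\star|>\log\Lambda_z\}$ are independent binomial variables with $n_z$ trials and success probabilities at most $\delta_z$. Each is at most $n_z\delta_{n,z}$ with probability at least $\sqrt{1-\zeta}$. Thus $\Pr\{W^\star_{1:n}\notin\cW_n(\Lambda,\delta_n)\}\le\zeta$, and Theorem \ref{thm:ci} completes the proof.
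\end{proof}

\section{An enlargement that shrinks with the sample size}\label{sec:shrink}

This section is needed only for the first extension in Section \ref{sec:disc}. We show that Proposition \ref{prop:feasible} holds with $\max_i|t_i|=O_\Pr(n^{-1/2})$. The proof of Theorem \ref{thm:ci} then applies whenever $\sqrt n\,\varepsilon\to\infty$.

Keep $\gamma$ and $V$ from the proof of Proposition \ref{prop:feasible}, and let $c_i=1+\|V_i\|$. Apply Lemma \ref{lem:logistic}(i) with weights $k_ic_i/n$, offsets $m_i=\logit(e_i)+\gamma^\top s_i$, and regressors $V_i/c_i$, which have norm less than one. Since $\sigma$ and $\sigma'$ are 1-Lipschitz, deleting $\gamma^\top s_i$ from the offsets changes $F(0)$ and $A$ in norm by at most $\|\gamma\|\,\Eb(\|s\|\|V\|)=O_\Pr(n^{-1/2})$. Lemma \ref{lem:basic} therefore gives $F(0)=O_\Pr(n^{-1/2})$ and $A=\E(hVV^\top/c)+o_\Pr(1)$, where the limit is positive definite. With probability tending to one, $F$ thus has a zero $\lambda=O_\Pr(n^{-1/2})$.

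Set $t_i=\lambda^\top V_i/c_i$ and $q_i=\sigma(m_i+t_i)=\sigma(\tilde\beta^\top s_i+W_i^\star+t_i)$. Then $\max_i|t_i|\le\|\lambda\|$, and $F(\lambda)=0$ says that $\Eb\{(Z-q)V\}=0$. As before, $q=e$ on $\{h=0\}$ and $\max_i|q_i-e_i|=o_\Pr(1)$. Hence \eqref{eq:balance} holds, and the check of the estimating equations is unchanged.

\end{document}
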